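# Gradient Descent with Data-Dependent Step Sizes: A Tight Generalization Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability theory shows that gradient descent attains the optimal dimension-free rate $n^{-1/2}$ on smooth convex losses, provided that its step sizes are fixed before the data are seen. We determine, up to logarithmic factors, what happens without this proviso. Normalize the Lipschitz constant and the diameter to one, let $\kappa$ be the smoothness, and let the steps be arbitrary functions of the sample, each at most $1/\kappa$, with sum $\tau\in[1,\sqrt n]$. The worst-case excess risk is
$$\widetilde\Theta\Big(\frac1\tau+\min\Big\{\kappa\Big(\frac{\tau}{n}\Big)^{4/3},\frac1\kappa\Big\}\Big).$$
At the usual horizon $\tau=\sqrt n$, every such rule keeps the optimal rate when $\kappa\le n^{1/6}$ or $\kappa\ge n^{1/2}$. Between these values the risk can rise to $n^{-1/3}$, although every fixed schedule is optimal. The upper bound combines stability under random deletions with a compression of schedules. The same approach gives a dimension-free bound for multi-pass stochastic gradient descent with data-dependent non-increasing steps, including AdaGrad-Norm.

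## 1 Introduction

Step sizes are often chosen by looking at the training data. They are lowered when the training loss stalls, computed from past gradients (Li and Orabona, 2019; Ward et al., 2019), or optimized one by one by differentiating through training (Maclaurin et al., 2015; Baydin et al., 2018). A schedule can have as many free parameters as there are iterations, so it may itself be a source of overfitting.

Stochastic convex optimization is the basic setting in which to study this possibility. Uniform convergence fails there in high dimension (Shalev-Shwartz et al., 2010; Feldman, 2016), and the standard guarantees for gradient descent (GD) come from stability (Hardt et al., 2016). A stability proof couples two runs on neighboring samples and uses that both runs apply nearly the same non-expansive map. The coupling breaks when the two samples select different steps.

A union bound over schedules repairs the argument only at a high price. With $T$ free steps of sum $\tau$, the bound of Bousquet et al. (2020) gives excess risk $\widetilde O(1/\tau+T\tau/n+\sqrt{T/n})$. Even for constant smoothness and $T\asymp\tau$, this is vacuous at $\tau=\sqrt n$ and never better than $n^{-1/3}$. To our knowledge, the following question has remained open: *does GD keep its optimal rate when its steps stay in the stable range but depend arbitrarily on the sample?*

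We answer it with upper and lower bounds that match up to logarithms. The answer depends non-monotonically on the normalized smoothness $\kappa$, as Table 1 shows. Our contributions are the following.

- We bound the risk of every point near the output of a gradient method, simultaneously over a finite family of schedules. The logarithm of the size of the family multiplies the *square* of a stability parameter.
- We show that every GD schedule, however long, is described to output accuracy $\theta$ by $\widetilde O(1/\theta)$ bits. Combined with the first result, this gives the upper bound.
- We construct a smooth convex problem and a step-size rule that attain the upper bound.
- We apply the first result to multi-pass stochastic gradient descent (SGD).

Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 states the results, which are proved in the appendices.

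| Algo. | Step sizes | Smoothness | Excess risk | Reference |
|---|---|---|---|---|
| GD | fixed in advance | any $\kappa$ | $\Theta(n^{-1/2})$ | known |
| GD | arbitrary | $\kappa\le n^{1/6}$ | $\widetilde\Theta(n^{-1/2})$ | Thms. 4.4, 4.5 |
| GD | arbitrary | $n^{1/6}\le\kappa\le n^{1/3}$ | $\widetilde\Theta(\kappa n^{-2/3})$ | Thms. 4.4, 4.5 |
| GD | arbitrary | $n^{1/3}\le\kappa\le n^{1/2}$ | $\widetilde\Theta(1/\kappa)$ | Thms. 4.4, 4.5 |
| GD | arbitrary | $\kappa\ge n^{1/2}$ | $\Theta(n^{-1/2})$ | Thms. 4.4, 4.5 |
| SGD | predictable, non-increasing | any $\kappa$ | $\widetilde O((1+\kappa)(1+\sigma^2)n^{-1/2})$ | Thm. 4.7 |

Table 1: Worst-case expected excess risk for steps that are at most $1/\kappa$ and sum to $\sqrt n$. The quantity $\sigma^2$ is defined in Section 4.2 and is logarithmic for AdaGrad-Norm.

## 2 Related Work

**Adaptive and Learned Step Sizes.** Convergence analyses of adaptive steps (Li and Orabona, 2019; Ward et al., 2019) and of optimized fixed schedules (Grimmer and Shen, 2026) assume unbiased gradients. When data are reused, they control the training loss only. Gupta and Roughgarden (2017) study learning a step size across independent problem instances. Wang et al. (2021) show for least squares that a step size tuned on the training loss can overfit. We fix the training time and ask what the remaining freedom costs.

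**Generalization through Stability.** Uniform stability (Bousquet and Elisseeff, 2002) was applied to gradient methods by Hardt et al. (2016), and Lei and Ying (2020) refined the analysis using on-average stability. Feldman and Vondrák (2019) and Bousquet et al. (2020) obtained nearly optimal high-probability bounds. Closest to our question are results that let a hyperparameter of a stable algorithm depend on the sample, through PAC-Bayes bounds (London, 2017; Zhou et al., 2023) or stable hypothesis sets (Foster et al., 2019). They leave the complexity of the family of GD schedules unresolved.

**Overfitting in Convex Optimization.** Feldman (2016) showed that empirical minimizers can overfit along directions that only unseen examples penalize. Amir et al. (2021) proved that GD can overfit on non-smooth losses, and Schliserman et al. (2025) did so by encoding the sample in the iterate. Our lower bound uses both devices. Since our losses are smooth and every fixed schedule is stable, the encoding needs help from the step sizes.

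## 3 Preliminaries

### 3.1 Smooth Convex Learning with Step-Size Rules

Let $\mathcal W\subset\mathbb R^d$ be a closed convex set of diameter at most $D$, with Euclidean projection $\Pi$. Let $S=(z_1,\dots,z_n)$, $n\ge3$, be an i.i.d. sample from $\mathcal D$.

**Assumption 1.** For every $z$, the loss $f(\cdot,z)$ is convex and $\beta$-smooth on $\mathbb R^d$, and $\|\nabla f(w,z)\|\le L$ on $\mathcal W$.

After rescaling we have $L=D=1$, and the smoothness becomes $\kappa=\beta D/L$. Risks are then measured in units of $LD$ and steps in units of $D/L$. Write
$$F(w)=\mathbb E_zf(w,z),\qquad F_S(w)=\frac1n\sum_{i=1}^nf(w,z_i),\qquad \mathcal E_S(w)=F_S(w)-\min_{\mathcal W}F_S .$$
Let $w^*$ minimize $F$ over $\mathcal W$ and put $\zeta_S=\|\nabla F(w^*)-\nabla F_S(w^*)\|$, so that $\mathbb E\zeta_S\le n^{-1/2}$. The symbol $\lesssim$ hides universal constants.

A *schedule* is a finite sequence $\eta=(\eta_1,\dots,\eta_T)$ in $[0,1/\kappa]$. Its *horizon* is $\sum_t\eta_t$. From a fixed $w_1\in\mathcal W$ we run
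$$w_{t+1}=\Pi\Big(w_t-\eta_t\sum_{i=1}^np_{t,i}\nabla f(w_t,z_i)\Big),\qquad w(\eta):=w_{T+1},\tag{3.1}$$
where each $p_t$ is a probability vector. GD has $p_{t,i}=1/n$. SGD has $p_{t,i}=\mathbb I[i=i_t]$, with i.i.d. uniform indices $i_t$ independent of $S$.

**Definition 3.1 (Worst-case risk).** A *step-size rule* is a measurable map from samples to schedules. Let $\mathcal R(n,\kappa,\tau)$ be the supremum of $\mathbb E F(w(\eta(S)))-F(w^*)$ for GD. The supremum is over all dimensions, all problems satisfying Assumption 1, and all rules whose schedules have horizon $\tau$. The number of steps is unrestricted.

### 3.2 Stability under Random Deletions

For $q\in(0,1/4]$, let $B\subseteq[n]$ contain each index independently with probability $q$. Let $w^{q,B}(\eta)$ be the output of (3.1) when $p_{t,i}$ is multiplied by $\xi_i=\mathbb I[i\notin B]/(1-q)$. For a fixed schedule, this point does not depend on $(z_i)_{i\in B}$.

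**Definition 3.2 (Deletion stability).** For a given sample and given vectors $p_t$, set
$$\gamma(\eta)^2=\sup_{0<q\le1/4}\frac{\mathbb E_B\|w^{q,B}(\eta)-w(\eta)\|^2}{qn}.$$

Thus deleting about $j$ random examples moves the output by at most about $\gamma\sqrt j$. Uniform stability would only give a bound linear in $j$.

## 4 Main Results

Our starting point is a general bound, in which the vectors $p_t$ are deterministic.

**Lemma 4.1 (Generalization near a finite family of schedules).** Let $\Phi$ be a finite set of schedules that does not depend on $S$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, for all $\phi\in\Phi$ and all $w\in\mathcal W$,
$$F(w)-F(w^*)\lesssim \mathcal E_S(w)+\zeta_S+\kappa\|w-w(\phi)\|^2+\Big(\kappa\gamma(\phi)^2+\frac1n\Big)\log n\,\log\frac{n|\Phi|}{\delta}.$$

The next lemma controls $\gamma$ for any method of the form (3.1).

**Lemma 4.2 (Deletion stability of gradient methods).** With $c_{t,i}=\eta_tp_{t,i}$,
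$$\gamma(\eta)^2\le\frac4n\sum_{i=1}^n\Big(\sum_tc_{t,i}^2\|\nabla f(w_t,z_i)\|^2+\sum_{s<t}c_{s,i}c_{t,i}\Big).$$
In particular, GD with horizon at most $\tau$ has $\gamma(\eta)\le2\tau/n$.

### 4.1 Compression and Generalization of GD

To use Lemma 4.1 we need a small family that approximates all schedules.

**Lemma 4.3 (Compression of GD schedules).**

1. Any two schedules with the same horizon satisfy $\|w(\eta)-w(\eta')\|\le2/\kappa$.
2. Let $1\le\tau\le\sqrt n$, $\kappa\le n$ and $1/n\le\theta\le2$. There is a set $\Phi$ of schedules of horizon at most $\tau$, with $\log|\Phi|\lesssim\theta^{-1}\log^2n$, that has the following property. For every schedule $\eta$ of horizon $\tau$, some $\phi\in\Phi$ satisfies $\|w(\eta)-w(\phi)\|\lesssim\theta$ on all samples.

**Theorem 4.4 (Upper bound for GD).** For all $\kappa>0$ and $1\le\tau\le\sqrt n$,
$$\mathcal R(n,\kappa,\tau)\lesssim\frac1\tau+\min\Big\{\kappa\Big(\frac\tau n\Big)^{4/3}\log^2n,\ \frac1\kappa\Big\}.$$

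**Theorem 4.5 (Lower bound for GD).** There is a universal $n_0$ such that, for all $n\ge n_0$, $\kappa>0$ and $\tau\ge1$,
$$\mathcal R(n,\kappa,\tau)\gtrsim\frac1\tau+\min\Big\{\frac{\kappa}{\log^{2/3}n}\Big(\frac{\min\{\tau,\sqrt n\}}n\Big)^{4/3},\ \frac1\kappa\Big\}.$$

The exponent $4/3$ comes from a balance. By splitting or not splitting each of $m$ steps, a rule can store $m$ bits in a perturbation of the iterate of size $1/m$. These bits distinguish the sample from all samples that differ from it in roughly $m$ places. More distant samples are already separated by $\sqrt m\,\tau/n$ through their gradients. The two separations agree at $m\approx(n/\tau)^{2/3}$, and a smooth loss turns a separation of $1/m$ into a risk of $\kappa/m^2$.

**Remark 4.6.** A different horizon does not always restore the optimal rate. For $\kappa=n^{2/5}$, Theorem 4.5 gives $\widetilde\Omega(n^{-2/5})$ at every $\tau\ge1$. Conversely, Theorem 4.4 with $\tau=n^{2/5}$ gives $\widetilde O(n^{-2/5})$ for every $\kappa$.

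Smaller steps do restore it. If the steps are also capped at $n^{-1/2}$, we may take $\kappa\ge\sqrt n$, and the risk at $\tau=\sqrt n$ is $O(n^{-1/2})$.

### 4.2 Generalization of SGD

Let $g_t=\nabla f(w_t,z_{i_t})$, and fix $\tau=\sqrt n$ and $T\ge2$. We allow $\eta_t$ to be any function of the whole sample and of $i_1,\dots,i_{t-1}$, subject to
$$1/\kappa\ge\eta_1\ge\dots\ge\eta_T\ge\tau/T .$$
The run stops at the first time $\hat T$ at which the steps sum to at least $\tau$, and $\eta_{\hat T}$ is shortened to make the sum exactly $\tau$. Set
$$\bar w=\frac1\tau\sum_{t\le\hat T}\eta_tw_t,\qquad \sigma^2=\mathbb E\sum_{t\le\hat T}\eta_t^2\|g_t\|^2 .$$

**Theorem 4.7 (Generalization bound for SGD).** Every such rule satisfies
$$\mathbb EF(\bar w)-F(w^*)\lesssim\frac{(1+\kappa)(1+\sigma^2)\log^{3/2}(nT)}{\sqrt n}.$$

**Remark 4.8.** Consider AdaGrad-Norm in its predictable form $\eta_t=\alpha(b^2+\sum_{s<t}\|g_s\|^2)^{-1/2}$, with $\alpha\in(0,1]$ and $b=\max\{1,\kappa\}$. It meets the conditions with $T=\lceil2n/\alpha^2+2b\sqrt n/\alpha\rceil$, and $\sigma^2\le2\log(1+T)$. Its excess risk is therefore $\widetilde O((1+\kappa)/\sqrt n)$, and the number of passes enters only logarithmically.

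## Conclusions

For steps up to the inverse smoothness and horizons up to $\sqrt n$, we have determined the worst-case risk of GD with data-dependent step sizes, up to logarithms. Tuning is harmless at fixed smoothness and can be polynomially harmful at intermediate smoothness. The lower bound uses a specially designed rule and exponential dimension, so it does not show that any particular practical rule overfits. We do not know whether the dependence on $\kappa$ in Theorem 4.7 is tight.

## Appendix: Proof

We use standard facts about a convex $\kappa$-smooth function $G$ on $\mathbb R^d$ (Beck, 2017; Bauschke and Combettes, 2017). Its gradient is cocoercive:
$$\|\nabla G(w)-\nabla G(w')\|^2\le\kappa\langle\nabla G(w)-\nabla G(w'),w-w'\rangle .$$
The map $w\mapsto w^+=\Pi(w-\eta\nabla G(w))$ is non-expansive for $\eta\le2/\kappa$. If $\eta\le1/\kappa$, $x\in\mathcal W$, and $\hat w$ minimizes $G$ over $\mathcal W$, then
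$$2\eta\,(G(w^+)-G(x))\le\|w-x\|^2-\|w^+-x\|^2,\tag{A.1}$$
$$\|w-w^+\|^2\le2\big(\|w-\hat w\|^2-\|w^+-\hat w\|^2\big).\tag{A.2}$$
Inequality (A.2) holds because the map fixes $\hat w$ and is a composition of two firmly non-expansive maps.

The next proof borrows three ideas. Devroye and Wagner (1979) use a deleted block as a holdout set. Carmon et al. (2024) work with the Bregman divergence at $w^*$. Srebro et al. (2010) exploit the self-bounding property of smooth non-negative functions.

**Proof of Lemma 4.1.** Let
$$b(w,z)=f(w,z)-f(w^*,z)-\langle\nabla f(w^*,z),w-w^*\rangle,\qquad\psi=\sqrt b .$$
The function $b(\cdot,z)$ is non-negative and $\kappa$-smooth, so $\|\nabla b\|^2\le2\kappa b$. Hence $\psi(\cdot,z)$ is $\sqrt\kappa$-Lipschitz. On $\mathcal W$ we have $\psi\le\sqrt2$.

*The good event.* Put $K=\lfloor\log_4n\rfloor$ and
$$\mathcal A=\{2^k/\sqrt n:0\le k\le K\},\qquad\mathcal Q=\{4^{k-1}/n:0\le k\le K\}.$$
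For $(\phi,a,q)\in\Phi\times\mathcal A\times\mathcal Q$, define $A_B=\{z:\psi(w^{q,B}(\phi),z)>2a\}$ and
$$Z(\phi,a,q)=\mathbb E_B\exp\Big(\tfrac12|B|\,\mathcal D(A_B)-\sum_{i\in B}\mathbb I[z_i\in A_B]\Big).$$
Given $B$ and $(z_i)_{i\notin B}$, the set $A_B$ is fixed. For a fixed set $A$ we have $\mathbb E_ze^{-\mathbb I[z\in A]}\le e^{-\mathcal D(A)/2}$. Thus $\mathbb E_SZ\le1$. By Markov's inequality and a union bound, with probability at least $1-\delta$ all these variables are at most $e^\Lambda$, where $\Lambda=\log((K+1)^2|\Phi|/\delta)$. Fix such a sample.

*One threshold.* Fix $\phi$ and write $x=w(\phi)$. Let $a_0$ be the smallest number of the form $2^k/\sqrt n$, $k\ge0$, with $a_0^2\ge\kappa\gamma(\phi)^2$. Then $a_0^2\le4\kappa\gamma(\phi)^2+1/n$. For $a\in\mathcal A$ with $a\ge a_0$, take $q=a^2/(4a_0^2n)\in\mathcal Q$ and set
$$\pi_a=\mathcal D\{z:\psi(x,z)>3a\},\qquad\hat\pi_a=\frac1n\#\{i:\psi(x,z_i)>a\}.$$
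Suppose first that $qn\ge16$. By the inequalities of Markov and Chebyshev, each of the following events fails with probability at most $1/4$ over $B$:
$$\sqrt\kappa\,\|w^{q,B}(\phi)-x\|\le a,\qquad\#\{i\in B:\psi(x,z_i)>a\}\le4qn\hat\pi_a,\qquad|B|\ge qn/2 .$$
The first event implies $\{\psi(x,\cdot)>3a\}\subseteq A_B\subseteq\{\psi(x,\cdot)>a\}$. Restricting the expectation in $Z$ to the three events gives
$$\tfrac14\exp(qn\pi_a/4-4qn\hat\pi_a)\le e^\Lambda .$$
It follows that $\pi_a\le16\hat\pi_a+(4\Lambda+16)/(qn)$. This is also true when $qn<16$, since $\pi_a\le1$. Substituting $q$,
$$a^2\pi_a\le16a^2\hat\pi_a+16(\Lambda+4)a_0^2 .\tag{A.3}$$

*All thresholds.* Since $3\max\mathcal A>\sqrt2$, on $\mathcal W$ we have pointwise
$$b\le9a_0^2+36\sum_{a\in\mathcal A,\,a\ge a_0}a^2\,\mathbb I[\psi>3a],\qquad\sum_{a\in\mathcal A}a^2\,\mathbb I[\psi>a]\le\tfrac43b .$$
Summing (A.3) therefore gives
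$$\mathbb E_zb(x,z)\lesssim\frac1n\sum_ib(x,z_i)+(K+1)(\Lambda+4)a_0^2 .$$
The Lipschitz property gives $b(w,z)\le2b(x,z)+2\kappa\|w-x\|^2$, and the same with $w$ and $x$ exchanged. So for every $w\in\mathcal W$,
$$\mathbb E_zb(w,z)\lesssim\frac1n\sum_ib(w,z_i)+\kappa\|w-x\|^2+(K+1)(\Lambda+4)a_0^2 .\tag{A.4}$$
Finally, $l(w)=\langle\nabla F(w^*),w-w^*\rangle$ is non-negative by optimality of $w^*$, and
$$F(w)-F(w^*)=\mathbb E_zb(w,z)+l(w),\qquad\frac1n\sum_ib(w,z_i)+l(w)\le\mathcal E_S(w)+\zeta_S .$$
Adding $l(w)$ to both sides of (A.4) proves the lemma. ∎

**Proof of Lemma 4.2.** Let $\tilde w_t$ be the run with deletions and $d_t=\tilde w_t-w_t$. The function $G_t=\sum_ic_{t,i}\xi_if(\cdot,z_i)$ is convex and $\frac43$-smooth. Put
$$\Delta_t=\nabla G_t(\tilde w_t)-\nabla G_t(w_t),\qquad e_t=\sum_ic_{t,i}(\xi_i-1)\nabla f(w_t,z_i).$$
Cocoercivity gives $2\langle d_t,\Delta_t\rangle\ge\frac32\|\Delta_t\|^2$. Also $\|\Delta_t+e_t\|^2\le\frac32\|\Delta_t\|^2+3\|e_t\|^2$. Hence
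$$\|d_{t+1}\|^2\le\|d_t-\Delta_t-e_t\|^2\le\|d_t\|^2-2\langle d_t,e_t\rangle+3\|e_t\|^2 .\tag{A.5}$$
The $\xi_i$ are independent with mean one, and $w_t$ does not depend on them. Thus
$$\mathbb E_B\|e_t\|^2=\frac q{1-q}\sum_ic_{t,i}^2\|\nabla f(w_t,z_i)\|^2 .$$
By non-expansiveness, changing $\xi_i$ alone moves $\tilde w_t$ by at most $\sum_{s<t}c_{s,i}/(1-q)$. Moreover,
$$\mathbb E_B[(\xi_i-1)d_t]=q\big(\mathbb E_B[d_t\mid i\notin B]-\mathbb E_B[d_t\mid i\in B]\big).$$
Consequently $|\mathbb E_B\langle d_t,e_t\rangle|\le\frac q{1-q}\sum_i\sum_{s<t}c_{s,i}c_{t,i}$. Sum (A.5) over $t$ and use $1-q\ge3/4$. ∎

## Proofs on Applications

### Gradient Descent: Upper Bound

We compare two schedules in continuous time. The argument adapts to explicit projected steps the error estimates of Nochetto et al. (2000) for the implicit Euler scheme.

**Proof of Lemma 4.3.** Discard steps of length zero. In this proof let
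$$g_t=\nabla F_S(w_t),\qquad v_t=\frac{w_t-w_{t+1}}{\eta_t},\qquad\nu_1=0,\qquad\nu_{t+1}=v_t-g_t,\qquad a_t=g_t+\nu_t .$$
The vector $\nu_t$ lies in the normal cone of $\mathcal W$ at $w_t$. Define
$$R_t=\langle a_t-a_{t+1},v_t\rangle=\langle g_t-g_{t+1},v_t\rangle+\langle\nu_t,v_t\rangle+\langle-\nu_{t+1},v_t\rangle .$$
All three terms on the right are non-negative.

*Sums of the $R_t$.* We have $v_t-a_{t+1}=g_t-g_{t+1}$, and cocoercivity gives
$$\|g_t-g_{t+1}\|^2\le\langle g_t-g_{t+1},v_t\rangle\le R_t .$$
It follows that $\|a_{t+1}\|\le\|v_t\|$. Using $2\langle a_t,v_t\rangle\le\|a_t\|^2+\|v_t\|^2$, we also get
$$2R_t\le\|a_t\|^2-\|a_{t+1}\|^2+\|g_t-g_{t+1}\|^2 .$$
Hence $R_t\le\|a_t\|^2-\|a_{t+1}\|^2$, and $\sum_tR_t\le1$.

Let $s_t=1+\sum_{j<t}\eta_j$ and $\mathcal E_t=\mathcal E_S(w_t)$. Inequality (A.1) gives $\eta_t\|v_t\|^2\le2(\mathcal E_t-\mathcal E_{t+1})$ and $\sum_t\eta_t\mathcal E_{t+1}\le1/2$. Summation by parts then yields
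$$\sum_ts_t\eta_t\|v_t\|^2\le2\Big(\mathcal E_1+\sum_t\eta_t\mathcal E_{t+1}\Big)\le3 .$$
By (A.2), $\sum_t\eta_t^2\|v_t\|^2\le2$. A second summation by parts gives
$$\sum_ts_t^2R_t\le\|a_1\|^2+\sum_t(2s_t\eta_t+\eta_t^2)\|a_{t+1}\|^2\le9 .\tag{B.1}$$

*Comparing two runs.* Interpolate step $t$ by $y=w_t-sv_t\in\mathcal W$ for $0\le s\le\eta_t$. Convexity gives
$$F_S(y)\le F_S(w_t)+\frac s{\eta_t}\big(F_S(w_{t+1})-F_S(w_t)\big)\le F_S(w_t)-s\langle g_{t+1},v_t\rangle .$$
Thus, for every $x\in\mathcal W$,
$$\langle g_t,x-y\rangle\le F_S(x)-F_S(y)+s\langle g_t-g_{t+1},v_t\rangle .$$
The normal cone property gives $\langle\nu_{t+1},x-y\rangle\le(\eta_t-s)\langle-\nu_{t+1},v_t\rangle$. Adding the two bounds,
$$\langle v_t,x-y\rangle\le F_S(x)-F_S(y)+\eta_tR_t .\tag{B.2}$$

Let $\eta,\eta'$ have the same horizon, and let $y,y'$ be their interpolations as functions of elapsed time. Apply (B.2) to each run, with $x$ the position of the other. The function values cancel, so the time derivative of $\frac12\|y-y'\|^2$ is at most $\eta_tR_t+\eta'_{t'}R'_{t'}$, where $t,t'$ are the current steps.

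Call a step *shared* if both schedules contain it with the same start time and length. Across a shared step the distance does not increase. Therefore
$$\|w(\eta)-w(\eta')\|^2\le2\sum_{t\text{ not shared}}\eta_t^2R_t+2\sum_{t'\text{ not shared}}(\eta'_{t'})^2R'_{t'} .\tag{B.3}$$
The right side is at most $4/\kappa^2$, which proves part 1.

*The family $\Phi$.* Call step $t$ *long* if $\eta_t>\theta s_t$. A long step multiplies $s_t$ by more than $1+\theta$. So the number of long steps is at most
$$N=\Big\lceil\frac{\log(1+\tau)}{\log(1+\theta)}\Big\rceil\lesssim\frac{\log n}{\theta}.$$
Let $h=n^{-3}\le1/\kappa$. Form $\eta'$ by keeping the long steps at their original times and filling each remaining interval with steps of length $h$ and at most one shorter step. By (B.1) and (B.3),
$$\|w(\eta)-w(\eta')\|^2\le18\theta^2+2h^2 .$$
Now remove these shorter steps and round the long steps down to multiples of $h$. Call the result $\phi$. Each change moves the output by at most $h$, so $\|w(\eta')-w(\phi)\|\le(2N+1)h\lesssim\theta$. The schedule $\phi$ is determined by $2N+1$ integers in $[0,\tau/h]$. The set $\Phi$ of all possible results thus has $\log|\Phi|\lesssim\theta^{-1}\log^2n$. ∎

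**Proof of Theorem 4.4.** By (A.1), the values $\mathcal E_t$ are non-increasing and $\mathcal E_S(w(\eta))\le1/(2\tau)$ for every schedule of horizon $\tau$.

Fix one such schedule $\eta^0$ in advance. Replacing one example moves $w(\eta^0)$ by at most $2\tau/n$. Uniform stability bounds the expected generalization gap (Bousquet and Elisseeff, 2002; Hardt et al., 2016), so the expected excess risk of $w(\eta^0)$ is at most $1/(2\tau)+2\tau/n\lesssim1/\tau$. Part 1 of Lemma 4.3 then gives $\mathcal R\lesssim1/\tau+1/\kappa$. This settles the case $\kappa>n$.

For $\kappa\le n$, take $\theta=(\tau/n)^{2/3}\log n\in[1/n,2]$ and the family $\Phi$ from Lemma 4.3. Apply Lemma 4.1 with $\delta=1/n$, and Lemma 4.2. The excess risk never exceeds one, so
$$\mathcal R\lesssim\frac1\tau+\frac1{\sqrt n}+\kappa\theta^2+\Big(\frac{\kappa\tau^2}{n^2}+\frac1n\Big)\frac{\log^3n}{\theta}.$$
Both terms involving $\kappa$ equal $\kappa(\tau/n)^{4/3}\log^2n$. The remaining term is $\log^3n/(n\theta)=\tau^{-1}(\tau/n)^{1/3}\log^2n\lesssim1/\tau$. ∎

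### Gradient Descent: Lower Bound

**Proof of Theorem 4.5.** The loss $-w/(2\tau)$ on $[0,1]$, with $w_1=0$, shows that $\mathcal R\ge1/(4\tau)$. For the second term, let $\mu=\min\{\tau,\sqrt n\}/n$, let $m$ be the least even integer with $m^3\ge16\log(4n+1)/\mu^2$, and set
$$r=\min\{1/m,1/\kappa\},\qquad r_0=r/400,\qquad\omega=\kappa r/\sqrt m .$$
Note that $r\le n^{-1/3}$. It suffices to prove $\mathcal R\gtrsim\kappa r^2$. We may assume $\kappa r^2\tau\ge C_0$ for a large universal constant $C_0$, since otherwise the first bound already gives this. Then
$$\kappa\tau\ge C_0,\qquad m/\kappa\le\tau r/C_0 .\tag{C.1}$$

We build a $\kappa$-smooth problem with gradient norm and diameter at most $8$. Replacing $f(w,z)$ by $f(8w,z)/64$ and $\mathcal W$ by $\mathcal W/8$ normalizes it, preserves the smoothness and the steps, and divides the risk by $64$.

*Step 1: assigning messages to samples.* Let $z$ be uniform on $[2n]$, and let $c\in\mathbb Z^{2n}$ be the count vector of the sample. Let $\mathcal C$ be the set of count vectors with $\|c\|^2\le3n$. Since $\mathbb E\|c\|^2\le3n/2$, we have $c\in\mathcal C$ with probability at least $1/2$. Also $\|\mu c\|\le\sqrt3$ on $\mathcal C$.

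By the Varshamov–Gilbert bound, $\{0,1\}^{m/2}$ contains at least $e^{m/16}$ words at pairwise Hamming distance at least $m/8$. Append to each word its complement. This gives *messages* in $\{0,1\}^m$ of weight $m/2$ and pairwise distance at least $m/4$.

If $\mu\|c-c'\|<r$, then integrality gives
$$\|c-c'\|_1\le\|c-c'\|^2<\frac1{m^2\mu^2}\le\frac m{16\log(4n+1)} .$$
At most $(4n+1)^j$ vectors in $\mathbb Z^{2n}$ have $\ell_1$-norm at most $j$. So each $c$ has at most $e^{m/16}$ such neighbors $c'$, counting itself. Greedy coloring therefore assigns a message $\xi_c$ to each $c\in\mathcal C$ so that
$$c\ne c',\ \ \xi_c=\xi_{c'}\quad\Longrightarrow\quad\mu\|c-c'\|\ge r .\tag{C.2}$$

*Step 2: writing a message with step sizes.* Let $h$ be a convex function on $\mathbb R$ whose derivative equals $-\omega$ on $(-\infty,0]$, equals $-3\omega/4$ on $[\omega/(2\kappa),\infty)$, and is affine in between. On $\mathbb R^m$ define
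$$V(x)=\sum_{k=1}^mh\big(x_k-(k-1)\omega/\kappa\big).$$
This function is $\kappa/2$-smooth, and $\|\nabla V\|\le\kappa r\le1$.

Run GD on $V$ from $0$ for $m$ time slots of length $1/\kappa$. In slot $k$, take one full step if $\xi_k=1$ and two half steps if $\xi_k=0$. Coordinate $k$ moves at speed $\omega$ before slot $k$ and at speed $3\omega/4$ after it. During slot $k$ it advances by $\omega/\kappa$ or $7\omega/(8\kappa)$, respectively. The run ends at $x(\xi)$, where
$$x(\xi)_k=\frac\omega\kappa\Big(k-1+\frac{7+\xi_k}8+\frac34(m-k)\Big).$$
Let $\bar x$ be given by this formula with all $\xi_k=1/2$. We record three properties.

- The iterates and $\bar x$ lie in $[0,m\omega/\kappa]^m$, a box of diameter $mr\le1$.
- Distinct messages satisfy $\|x(\xi)-x(\xi')\|\ge r/16$.
- For a message $\xi$, the segment from $x(\xi)$ to $\bar x$ lies in the hyperplane $\sum_kx_k=\sum_k\bar x_k$. On this segment, $\nabla V=-\frac34\omega\mathbf 1$.

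*Step 3: disjoint tubes.* The parameter is
$$w=(x,y,v,u)\in\mathbb R^m\times\mathbb R^{2n}\times\mathbb R\times\mathbb R^{\mathcal C}.$$
For $c\in\mathcal C$ define
$$P_c(\alpha)=\big(\bar x+\alpha(x(\xi_c)-\bar x),\ (1-\alpha)\mu c,\ 1-\alpha,\ 0\big),\qquad I_c=P_c\big([\tfrac13,\tfrac12]\big).$$
Let $c\ne c'$ and $\alpha,\alpha'\in[\frac13,\frac12]$. By (C.2) and the separation of messages, $\|P_c(\alpha)-P_{c'}(\alpha)\|\ge r/48$. Each $P_c$ is $3$-Lipschitz, and the coordinate $v$ shows that $\|P_c(\alpha)-P_{c'}(\alpha')\|\ge|\alpha-\alpha'|$. The triangle inequality then gives
$$\operatorname{dist}(I_c,I_{c'})\ge r/192>2r_0 .$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$. Define
$$U(w)=-\varepsilon r_0\sum_{c\in\mathcal C}u_c\,\chi\big(\operatorname{dist}(w,I_c)^2/r_0^2\big).$$
The summands are supported on disjoint closed tubes of radius $r_0$. On the tube around $I_c$,
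$$\nabla U(w)=-\varepsilon r_0\,\chi\,e_c-\frac{2\varepsilon u_c\chi'}{r_0}\,(w-\Pi_{I_c}w),$$
where $e_c$ is the unit vector of the coordinate $u_c$. There, $u_c$ and $w-\Pi_{I_c}w$ are $1$-Lipschitz and bounded by $r_0$, and the argument of $\chi$ is $2/r_0$-Lipschitz. We can thus fix a universal $\varepsilon\in(0,1/2]$ for which $\nabla U$ is $1$-Lipschitz and $\|\nabla U\|\le r_0$ everywhere. Moreover $|U|\le\varepsilon r_0^2$, and $\nabla U=-\varepsilon r_0e_c$ within distance $r_0/2$ of $I_c$.

*Step 4: the problem and the rule.* Let $H(s)=\kappa s^2/4$ on $[0,r]$, continued affinely with slope $\kappa r/2$ beyond $r$. Let $Q_zu$ be the restriction of $u$ to the coordinates $c$ with $c_z=0$. Put $w^\circ=(\bar x,0,1,0)$ and
$$f(w,z)=V(x)-\frac{\mu n}\tau y_z+\frac1\tau\Big(\frac12\|w-w^\circ\|^2+U(w)\Big)+H(\|Q_zu\|),$$
$$\mathcal W=\Big\{w:\|w\|\le3,\ \sum_kx_k\le\sum_k\bar x_k\Big\},\qquad w_1=0 .$$
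The third term of $f$ is convex and $2/\tau$-smooth. The first and last terms are convex and $\kappa/2$-smooth, and they act on different coordinates. By (C.1), $f$ is convex and $\kappa$-smooth. Its gradient has norm at most $8$ on $\mathcal W$.

If $c\notin\mathcal C$, the rule uses any fixed schedule. If $c\in\mathcal C$, it first takes the steps that write $\xi_c$. It then takes steps of length $1/\kappa$, shortening the last one to end at time $\tau$. Let $\alpha$ be the running product of the factors $1-\eta_t/\tau$ in this second phase. We shorten one more step so that $\alpha$ takes the value $1/2$ exactly.

By (C.1), the second phase lasts between $0.99\tau$ and $\tau$, and its steps are at most $\tau/100$. The final value of $\alpha$ therefore lies in $[1/3,2/5]$.

*Step 5: the trajectory.* Fix $c\in\mathcal C$. We define a reference sequence $\tilde w_t\in\mathcal W$. In the first phase it is the run of Step 2, with $y,v,u$ equal to zero. In the second phase it is
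$$\tilde w_t=P_c(\alpha)+\varepsilon r_0(1-2\alpha)_+\,e_c .$$
The two definitions agree at $\alpha=1$. Every $z$ in the sample has $c_z>0$, so the last term of $f$ contributes nothing to $\nabla F_S(\tilde w_t)$.

The updates are non-expansive, so $\|w_{T+1}-\tilde w_{T+1}\|$ is at most the sum of the one-step errors $\|\Pi(\tilde w_t-\eta_t\nabla F_S(\tilde w_t))-\tilde w_{t+1}\|$. We bound these in each phase.

In the first phase $v=0$, so $\nabla U=0$. The quadratic and linear terms contribute a gradient of norm at most $(\sqrt2+\sqrt3)/\tau$. The errors sum to at most $4m/(\kappa\tau)\le4r/C_0$.

In the second phase, $-\nabla V$ is an outward normal of $\mathcal W$ at $\tilde w_{t+1}$, and the projection removes it. The quadratic and linear terms take $P_c(\alpha)$ to $P_c((1-\eta_t/\tau)\alpha)$. There are three cases.

- If $\alpha>1/2+r_0$, the coordinate $v$ shows that $\tilde w_t$ is outside all tubes. The error is zero.
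- If $\alpha\le1/2$, then $\nabla U(\tilde w_t)=-\varepsilon r_0e_c$. The step multiplies $\varepsilon r_0-u_c$ by $1-\eta_t/\tau$, and the error is again zero.
- If $1/2<\alpha\le1/2+r_0$, the error is at most $\eta_tr_0/\tau$. Each such step lowers $\alpha$ by at least $\eta_t/(2\tau)$ and ends at $\alpha\ge1/2$. These errors sum to at most $2r_0^2$.

The total error is at most $4r/C_0+2r_0^2$. This is at most $\varepsilon r_0/10$ once $C_0$ and $n_0$ are large enough. The reference sequence ends with $u_c\ge\varepsilon r_0/5$, so the true output has $u_c\ge\varepsilon r_0/10$.

*Step 6: the risk.* At least half of the values $z\in[2n]$ have $c_z=0$, and for these $\|Q_zu\|\ge u_c$. Compare the output with the point of $\mathcal W$ obtained from it by setting $u=0$. This gives
$$F(w_{T+1})-F(w^*)\ge\frac\kappa8\Big(\frac{\varepsilon r_0}{10}\Big)^2-\frac{\varepsilon r_0^2}\tau\gtrsim\kappa r^2,$$
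where the last step uses $\kappa\tau\ge C_0$. The bound holds with probability at least $1/2$, which proves the theorem. ∎

### Stochastic Gradient Descent

**Proof of Theorem 4.7.** Let $\ell=\log(nT)$ and $\rho=\ell^{3/2}/\sqrt n$. The claim is trivial if $\rho>1/8$, so assume $\rho\le1/8$.

Let $\Phi$ consist of the non-increasing schedules of length less than $T$ whose values lie in the grid $\{(\tau/T)(1+\rho)^j:j\ge0\}$ and are at most $\tau$. Such a schedule is determined by the multiplicity of each value, so $\log|\Phi|\lesssim\ell^2/\rho$.

For $t<\hat T$, round $\eta_t$ down to a grid value $\eta'_t$. Let $w'_t$ and $g'_t$ be the iterates and stochastic gradients of the run with steps $\eta'_t$ and the same indices. Every prefix of $\eta'$ lies in $\Phi$. Both step sequences and the event $\{t<\hat T\}$ are measurable with respect to $\mathcal F_t=\sigma(S,i_1,\dots,i_{t-1})$.

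Put $\sigma'^2=\mathbb E\sum_{t<\hat T}\eta_t'^2\|g_t'\|^2$. Expanding the squared distance to an empirical minimizer gives the usual bounds
$$2\,\mathbb E\sum_{t\le\hat T}\eta_t\mathcal E_S(w_t)\le1+\sigma^2,\qquad2\,\mathbb E\sum_{t<\hat T}\eta'_t\mathcal E_S(w'_t)\le1+\sigma'^2 .\tag{D.1}$$

Let $d_t=w_t-w'_t$ and $\Delta_t=g_t-g'_t$. Write $\eta_tg_t-\eta'_tg'_t=\eta'_t\Delta_t+(\eta_t-\eta'_t)g_t$. Cocoercivity gives $\langle d_t,\Delta_t\rangle\ge\eta'_t\|\Delta_t\|^2$. Expanding as in (A.5), for $t<\hat T$,
$$\|d_{t+1}\|^2-\|d_t\|^2+\tfrac12\eta_t'^2\|\Delta_t\|^2\le2(\eta_t-\eta'_t)\langle g_t,w'_t-w_t\rangle+3\rho^2\eta_t^2\|g_t\|^2 .\tag{D.2}$$
By convexity, $\mathbb E[\langle g_t,w'_t-w_t\rangle\mid\mathcal F_t]\le\mathcal E_S(w'_t)$. The conditional mean of the right side of (D.2) is thus at most
$$X_t=2\rho\eta'_t\mathcal E_S(w'_t)+3\rho^2\eta_t^2\,\mathbb E[\|g_t\|^2\mid\mathcal F_t]\ge0 .$$
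Let $X=\mathbb E\sum_{t<\hat T}X_t$. By (D.1), $X\le\rho(1+\sigma'^2)+3\rho^2\sigma^2$. Summing (D.2) and using $\|g'_t\|^2\le2\|g_t\|^2+2\|\Delta_t\|^2$ gives $\sigma'^2\le2\sigma^2+4X$. Since $\rho\le1/8$, we conclude that
$$\sigma'^2\le1+5\sigma^2,\qquad X\lesssim\rho(1+\sigma^2).$$

Summation by parts gives
$$\sum_{t\le\hat T}\eta_t\|d_t\|^2=\sum_{t<\hat T}\Big(\tau-\sum_{s\le t}\eta_s\Big)\big(\|d_{t+1}\|^2-\|d_t\|^2\big).$$
The weights are $\mathcal F_t$-measurable and lie in $[0,\tau]$. The expectation of this sum is therefore at most $\tau X$.

By Lemma 4.2, every prefix $\phi$ of $\eta'$ satisfies
$$\gamma(\phi)^2\le\Gamma^2:=\frac4n\Big(\sum_{t<\hat T}\eta_t'^2\|g'_t\|^2+\sum_{s<t<\hat T}\eta'_s\eta'_t\,\mathbb I[i_s=i_t]\Big).$$
Since $\Pr(i_t=i_s\mid\mathcal F_t)=1/n$ for $s<t$,
$$\mathbb E\Gamma^2\le\frac4n\Big(\sigma'^2+\frac{\tau^2}n\Big)\lesssim\frac{1+\sigma^2}n .$$

The index sequence is independent of $S$, so Lemma 4.1 holds conditionally on it. Apply the lemma with $\delta=1/n$ to each pair $w=w_t$, $\phi=(\eta'_1,\dots,\eta'_{t-1})$, $t\le\hat T$. Averaging with weights $\eta_t/\tau$ and using convexity of $F$ gives
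$$\mathbb EF(\bar w)-F(w^*)\lesssim\frac{1+\sigma^2}{\sqrt n}+\kappa\rho(1+\sigma^2)+\frac{\kappa(1+\sigma^2)+1}n\cdot\frac{\ell^3}\rho .$$
Substituting $\rho$ completes the proof. ∎
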